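# Multi-Period Building Load Control with Identical ON/OFF Units: A Sharp Curvature Threshold between Myopic Dispatch and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Air conditioners that absorb solar generation are often scheduled one period at a time, because the multi-period model is considered difficult. We determine when the difficulty is real for identical ON/OFF units with first-order dynamics and heat retention factor $A\in(0,1)$. The answer depends on the *curvature ratio* of the discomfort cost: its largest second derivative, over all temperatures and periods, divided by its smallest. Suppose that this ratio is at most $1+1/A$ and that no hard comfort band is imposed. Then running the hottest units is optimal in hindsight for every sequence of aggregate loads. If, in addition, the load costs are convex and the initial temperatures lie within one cooling step of each other, the whole problem is solvable in polynomial time. Fixed-risk distributionally robust chance constraints give such load costs. In contrast, for every $\kappa>2$, the problem is NP-hard for two identical units under quadratic discomfort with time-varying weights in $[1,\kappa]$. It is also NP-hard under absolute-deviation discomfort, and feasibility is NP-complete for every comfort band wider than one cooling step. The hardness results treat $A$ as part of the input.

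## 1. Introduction

Buildings store heat, so their air conditioners can shift consumption toward periods of high photovoltaic (PV) output. An operator of such a fleet makes two decisions in each period: how many units to run (the *load*) and which ones (the *dispatch*). Both affect all later temperatures.

Zhang and Dong (2021) model this task with distributionally robust chance constraints (DRCCs), using fixed or adjustable risk levels. They measure discomfort by the absolute deviation from a set-point, which keeps the objective linear, and they test their models on 100 identical buildings. They replace the multi-period model by a sequence of single-period models. Their justification is experimental: in Zhang et al. (2019), the two gave similar solutions and the multi-period model was harder to solve.

In this paper, we ask when a single-period model already selects the right units, and whether multi-period control of identical units is hard at all. Both questions are answered by one threshold. In particular, the absolute deviation makes the problem NP-hard for two buildings, whereas the squared deviation, without a hard band, makes it a linear program for a whole fleet with nearly equal initial temperatures.

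### 1.1. Relevant Literature

Temperature priority lists are a standard way to dispatch thermostatic loads (Hao et al. 2015). Halder et al. (2016) and Fontes et al. (2019) plan such loads in continuous time by relaxing the ON/OFF control. Fink and Hurink (2015) study ON/OFF heating with lossless buffers, where cost minimization is polynomial and peak minimization for nonidentical heaters is hard. With thermal losses, Chrobak et al. (2008) prove that temperature-aware job scheduling is NP-hard, using jobs with different heat contributions. Our hard instances have a single cooling step, two identical units, and constant weather.

The closest tractability result we know is that of Lee et al. (2024), who solve multi-period quadratic programs with indicators in polynomial time. The same factorizable matrices appear in our Lemma 1. In their tractable case an active input takes arbitrary real values, whereas ours has a fixed magnitude. We are not aware of an earlier exact polynomial algorithm for our model, or of a hardness proof for identical units.

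Our positive results belong to a line of work on round-robin and evenly spaced schedules in queueing (Ephremides et al. 1980, Hajek 1985, Altman et al. 2000). Its main tool, multimodularity, is L$^\natural$-convexity in cumulative variables (Murota 2003, 2005). Nonnegative combinations of squared interval sums are the known form of multimodular quadratics (Moriguchi and Murota 2019). Our hardness proof uses polynomial divisibility, as Plaisted (1984) did for other problems, and a congruence argument of Dobrowolski (1978).

### 1.2. Summary of Main Contributions

1. Without a hard comfort band, hottest-first dispatch is optimal for all load sequences and initial temperatures when the curvature ratio is at most $1+1/A$ (Theorem 1). This bound is best possible for each $A$.

2. If also the load costs are convex and the initial temperatures are close (Assumption 1), the loads can be optimized in polynomial time (Theorem 2). For quadratic discomfort, we give an exact linear program (Proposition 1).

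3. With $A$ in the input, dispatching two identical units is NP-hard for every curvature bound $\kappa>2$ (Theorem 3), and under an absolute deviation or a comfort band wider than one cooling step (Theorem 4). Hence the multi-period versions of the deterministic, DRCC, and adjustable DRCC models of Zhang and Dong (2021) are NP-hard. The deterministic one is NP-hard even for one building (Corollary 1).

Since $1+1/A>2$ for every $A$, the threshold for polynomial solvability under the conditions of item 2 is exactly 2, unless P = NP.

Section 2 states the model. Sections 3 and 4 treat the two sides of the threshold, and Section 5 concludes. The hardness proofs are in the appendices.

## 2. Model Formulation

### 2.1. Multi-Period Formulation

There are $N$ identical units and $T$ periods. Let $u_{t,\ell}\in\{0,1\}$ indicate that unit $\ell$ is ON in period $t$. Given $x_{0,\ell}$, its room temperature follows
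$$x_{t,\ell}=Ax_{t-1,\ell}-b\,u_{t,\ell}+v_t, \tag{1}$$
where $A\in(0,1)$, $b>0$ is the *cooling step*, and $v_t$ is a common disturbance. With loads $k_t=\sum_\ell u_{t,\ell}$, the model is
$$\textbf{MP:}\qquad \min_u\ \sum_{t=1}^T\sum_{\ell=1}^N f_t(x_{t,\ell})+\sum_{t=1}^T\psi_t(k_t).$$
The first sum is the *discomfort*. The *load cost* $\psi_t:\{0,\dots,N\}\to\mathbb R\cup\{+\infty\}$ is called convex if it is finite exactly on a nonempty interval and has nondecreasing increments there.

The *dispatch problem* minimizes the discomfort for prescribed loads. A *comfort band* $x_{\min}\le x_{t,\ell}\le x_{\max}$ is imposed only where stated. In complexity statements, all data are rational and are listed for each unit and period.

**Definition 1.** The discomfort has *curvature ratio at most $\kappa$* if there is $\mu>0$ such that $f_t(x)-\mu x^2/2$ and $\kappa\mu x^2/2-f_t(x)$ are convex for all $t$.

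For example, $f_t(x)=q_t(x-x_{\rm ref})^2$ qualifies if all $q_t\in[1,\kappa]$. So does a quadratic penalty that weights overheating $\kappa$ times as much as overcooling. The absolute deviation has no finite ratio.

### 2.2. Load Costs of the Deterministic and DRCC Formulations

Let $P$ be the power of a unit and $\xi_t$ the PV output. The formulations of Zhang and Dong (2021) have the following load costs.

*(i) Deterministic.* Here $\psi_t(k)=c_{\rm switch}k+c_{\rm PV}|Pk-\xi_t|$, which is convex.

*(ii) DRCC.* For an ambiguity set $\mathcal D_t$, let $\alpha_t(k)=\sup_{\mathbb P\in\mathcal D_t}\mathbb P(\xi_t>Pk)$. This function is nonincreasing, so a fixed risk level amounts to a requirement $k_t\ge r_t$. The load cost is $c_{\rm switch}k$ for $k\ge r_t$ and $+\infty$ otherwise. It is convex for every ambiguity set whenever $r_t\le N$.

*(iii) Adjustable DRCC.* Here $\psi_t(k)=c_{\rm switch}k+c_{\rm risk}\alpha_t(k)$. Under the moment-based set with mean $\theta_t$ and standard deviation $\hat\sigma_t$, risk $\alpha$ is admissible exactly when $Pk\ge\theta_t+\Omega(\alpha)\hat\sigma_t$ (Zhang and Dong 2021, Proposition 1), where
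$$\Omega(\alpha)=\begin{cases}\sqrt{\gamma_2/\alpha},&\alpha<\gamma_1/\gamma_2,\\ \sqrt{\gamma_1}+\sqrt{(\gamma_2-\gamma_1)(1-\alpha)/\alpha},&\alpha\ge\gamma_1/\gamma_2.\end{cases}$$
Both pieces are convex on $(0,3/4]$, and they have the same value and slope where they meet. Thus $\psi_t$ is convex if risks are capped at $3/4$ and some load is admissible. We make no convexity claim for adjustable risks under the Wasserstein set.

**Remark 1.** Every requirement $r$ arises under both ambiguity sets. Place a single sample, or the mean, at $P(r-\frac12)$. Then $\alpha_t(k)=1$ for $k<r$. By Markov's inequality, $\alpha_t(r)$ is at most $2\delta/P$ for Wasserstein radius $\delta$, and at most $4\gamma_2\hat\sigma_t^2/P^2$ for the moment-based set. It can therefore be made as small as desired. The case $r=0$ corresponds to negative PV output net of base load, which both sets allow.

## 3. Formulations with Curvature Ratio at Most $1+1/A$

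### 3.1. Optimality of Myopic Dispatch

For weights $q_1,\dots,q_T$, let $R_j=\sum_{t=j}^Tq_tA^{2(t-j)}$, with $R_{T+1}=0$. Define
$$a_1=A^{-1},\qquad a_i=(1-A)A^{-i}\ \ (i\ge2),\qquad \omega_j=A^j\big(q_j-A(1-A)R_{j+1}\big).$$

**Lemma 1.** *If $z_t=\sum_{s\le t}A^{t-s}y_s$, then*
$$\sum_{t=1}^Tq_tz_t^2=\sum_{1\le i\le j\le T}a_i\omega_j\,(y_i+\dots+y_j)^2. \tag{2}$$
*If all $q_t\in[\mu,(1+1/A)\mu]$ for some $\mu>0$, then all $\omega_j\ge0$.*

*Proof.* For $s\le s'$, the $(s,s')$ entry of the quadratic form on the left is $A^{-s}\cdot A^{s'}R_{s'}$. On the right it is $(\sum_{i\le s}a_i)(\sum_{j\ge s'}\omega_j)$. These agree because $\sum_{i\le s}a_i=A^{-s}$ and $\omega_j=A^jR_j-A^{j+1}R_{j+1}$. For the last claim,
$$A(1-A)R_{j+1}\le A(1-A)\frac{(1+1/A)\mu}{1-A^2}=\mu\le q_j.\qquad\square$$

A schedule is *hottest-first* if, in each period $t$, it runs $k_t$ units with the largest values of $x_{t-1,\ell}$. Ties may be broken arbitrarily.

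**Theorem 1.** *Suppose that the curvature ratio is at most $1+1/A$ and that no comfort band is imposed. For all initial temperatures, disturbances, and loads, every hottest-first schedule solves the dispatch problem.*

*Proof.* We first consider two units with $x_{0,1}\ge x_{0,2}$, and a schedule that runs only unit 2 in period 1. We construct a schedule with the same loads and no more discomfort that runs only unit 1 in period 1.

Put $\varepsilon_t=u_{t,2}-u_{t,1}$ and $D_t=(x_{t,1}-x_{t,2})/b$. Then $D_t=AD_{t-1}+\varepsilon_t$, with $D_0\ge0$ and $\varepsilon_1=1$. Let $L_t=\varepsilon_1+\dots+\varepsilon_t$ and $L_0=0$. Define $\pi:\mathbb Z\to\mathbb Z$ by
$$\pi(n)=\begin{cases}n,&n\le0,\\-1,&n>0\text{ odd},\\0,&n>0\text{ even},\end{cases}$$
and set $\varepsilon'_t=\pi(L_t)-\pi(L_{t-1})$. Since $|\pi(n+1)-\pi(n)|=1$ for all $n$, we have $|\varepsilon'_t|=|\varepsilon_t|$. Hence $\varepsilon'$ defines a schedule with the same loads, and $\varepsilon'_1=-1$. Let $D'_t$ be its scaled temperature difference. We have
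$$|\pi(L_j)-\pi(L_{i-1})|\le|L_j-L_{i-1}|,\qquad |AD_0+\pi(L_j)|\le|AD_0+L_j|.$$
The second inequality is an equality for $L_j\le0$, and otherwise its left side is at most $AD_0+1$. Lemma 1, with $y_1=AD_0+\varepsilon_1$ and $y_s=\varepsilon_s$ for $s\ge2$, now gives
$$\sum_tq_t\big(D_t^2-D_t'^2\big)\ge0\qquad\text{for every }q\in[\mu,(1+1/A)\mu]^T. \tag{3}$$

Both schedules have the same mean temperature $\bar x_t$. The discomfort in period $t$ is the even function
$$\varphi_t(D)=f_t(\bar x_t+bD/2)+f_t(\bar x_t-bD/2).$$
By Definition 1, both $\varphi_t(D)-\mu b^2D^2/4$ and $(1+1/A)\mu b^2D^2/4-\varphi_t(D)$ are even and convex, hence nondecreasing in $|D|$. Therefore
$$\varphi_t(D_t)-\varphi_t(D'_t)=\tfrac14b^2q_t\big(D_t^2-D_t'^2\big)$$
for some $q_t\in[\mu,(1+1/A)\mu]$. Summing over $t$ and using (3) proves the two-unit claim.

Now let $N$ be arbitrary and let $u^*$ be hottest-first. Among optimal schedules, choose $u$ to agree with $u^*$ for as many initial periods as possible. Subject to that, let it have the fewest disagreements in the next period $t$.

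If $u\ne u^*$, then in period $t$ some unit $\ell$ is ON only in $u^*$, and some unit $\ell'$ is ON only in $u$. The two schedules agree before $t$, so $x_{t-1,\ell}\ge x_{t-1,\ell'}$. Apply the two-unit claim to $\ell,\ell'$ on periods $t,\dots,T$. The result is an optimal schedule with two fewer disagreements in period $t$, a contradiction. $\square$

**Remark 2.** For strictly convex $f_t$, a single-period model always runs the hottest units, since $f_t(y-b)+f_t(y')<f_t(y)+f_t(y'-b)$ when $y>y'$. Under Theorem 1, a sequence of single-period models can therefore lose only through its choice of loads.

**Remark 3.** The bound $1+1/A$ is best possible for each $A$. Take two units with $0<D_0\le1$, loads $(1,1,0,\dots,0)$, and quadratic weights $(1,\kappa,\dots,\kappa)$. Hottest-first uses $(\varepsilon_1,\varepsilon_2)=(-1,1)$. Its value of $\sum_tq_tD_t^2$ exceeds that of $(1,-1)$ by $4AD_0\big(A(1-A)R_2-1\big)$. This is positive for large $T$ if $\kappa>1+1/A$.

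### 3.2. Optimal Loads in Polynomial Time

Label the units so that $x_{0,1}\ge\dots\ge x_{0,N}$.

**Assumption 1.** $A(x_{0,1}-x_{0,N})\le b$.

This holds when the initial temperatures lie within one cooling step. In the experiments of Zhang and Dong (2021), they differ by at most $0.05$ and $b=0.6767$.

The *round-robin* schedule keeps the units in a queue, initially $1,\dots,N$. In period $t$ it runs the first $k_t$ units and moves them, in order, to the back.

**Lemma 2.** *Under Assumption 1, the round-robin schedule is hottest-first.*

*Proof.* Suppose that the queue is sorted by nonincreasing temperature and that $A$ times the temperature spread is at most $b$. After a period, every unit that ran is no warmer than every unit that did not, so the new queue is sorted. Each unit that ran started at least as warm as each unit that did not, so the new spread is at most $b$. The claim follows by induction. $\square$

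Let $K_t=k_1+\dots+k_t$ and $K_0=0$. Let $\Phi(K)$ be the objective of MP under round-robin, with $\Phi(K)=+\infty$ if some increment lies outside $\{0,\dots,N\}$.

We use the following result (Murota 2003, Theorem 7.7 and Section 10.3). A function $\Phi:\mathbb Z^T\to\mathbb R\cup\{+\infty\}$ is L$^\natural$-convex if, for all $K,K'$,
$$\Phi(K)+\Phi(K')\ \ge\ \Phi\big(\lceil (K+K')/2\rceil\big)+\Phi\big(\lfloor (K+K')/2\rfloor\big). \tag{4}$$
Given a point of its bounded effective domain, such a function can be minimized with a number of evaluations and arithmetic operations polynomial in $T$ and in the logarithm of the diameter of that domain.

**Theorem 2.** *Suppose that the curvature ratio is at most $1+1/A$, no comfort band is imposed, Assumption 1 holds, and every $\psi_t$ is convex. Then MP is equivalent to minimizing $\Phi$, and $\Phi$ is L$^\natural$-convex. If the $f_t$ can be evaluated exactly in polynomial time, MP is solvable in polynomial time.*

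*Proof.* The equivalence follows from Theorem 1 and Lemma 2. To prove (4), take $K,K'$ in the effective domain, with loads $k,k'$. Let $K^+$ and $K^-$ be their rounded-up and rounded-down midpoints.

Since $K^+_t-K^-_t\in\{0,1\}$, the increments of $K^+$ and $K^-$ in period $t$ differ by at most one. They sum to $k_t+k'_t$, so they are the two roundings of $(k_t+k'_t)/2$. Convexity of $\psi_t$ gives (4) for the load costs.

For the discomfort, take two copies of the fleet, ordered $1,1',2,2',\dots,N,N'$. This fleet satisfies Assumption 1. Prescribe the loads $k+k'$ to it. One feasible dispatch uses round-robin for $K$ on the first copy and round-robin for $K'$ on the second.

By Theorem 1 and Lemma 2, round-robin on the doubled fleet is at least as good. It gives the odd-numbered activations to the first copy and the even-numbered ones to the second, each in cyclic order. It is therefore round-robin for $K^+$ on the first copy and for $K^-$ on the second. This proves (4).

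Finally, the domain lies in $[0,NT]^T$, and any loads with finite costs give a point of it. $\square$

### 3.3. LP Reformulation under Quadratic Discomfort

Let $f_t(x)=q_t(x-x_{\rm ref})^2$, and let $\tilde x_t$ be the temperature that unit 1 would have if it never ran. Put
$$o_\ell=A(x_{0,1}-x_{0,\ell})/b,\qquad g_s=-2b\sum_{t\ge s}q_tA^{t-s}(\tilde x_t-x_{\rm ref}).$$
For integers $K\ge0$, define
$$\phi_1(K)=\sum_{n=0}^{K-1}\big(2\lfloor n/N\rfloor+1+2o_{1+(n\bmod N)}\big),\qquad \phi_i(K)=\sum_{n=0}^{K-1}\big(2\lfloor n/N\rfloor+1\big)\quad(i\ge2).$$
Under Assumption 1 we have $0=o_1\le\dots\le o_N\le1$, so these functions are convex. Extend $\phi_i$ and $\psi_t$ by linear interpolation.

**Proposition 1.** *Under the hypotheses of Theorem 2 and quadratic discomfort, MP has, up to a constant, the same optimal value as the LP-representable problem*
$$\textbf{LP:}\qquad\min_{k\in[0,N]^T}\ \sum_t\big(g_tk_t+\psi_t(k_t)\big)+b^2\sum_{i\le j}a_i\omega_j\,\phi_i(k_i+\dots+k_j).$$
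*Rounding down the cumulative loads of any optimal solution, and dispatching by round-robin, solves MP.*

*Proof.* We have $x_{t,\ell}=\tilde x_t-bz_{t,\ell}$, where $z_{t,\ell}=A^{t-1}o_\ell+\sum_{s\le t}A^{t-s}u_{s,\ell}$. Expanding the squares gives a constant, the term $\sum_tg_tk_t$, and $b^2\sum_\ell\sum_tq_tz_{t,\ell}^2$. Apply (2) to each unit. Round-robin distributes the activations of any interval cyclically, starting from unit 1 when $i=1$. So, up to a constant, the squared sums over $[i,j]$ add up to $\phi_i(k_i+\dots+k_j)$. Thus the LP objective equals $\Phi$ at integer points, up to a constant. It is convex and piecewise linear because $\omega_j\ge0$.

Let $K$ be the cumulative loads of an optimal solution, and let $\vartheta$ be uniform on $[0,1)$. Replace each $K_t$ by $\lfloor K_t+\vartheta\rfloor$. Every interval sum moves to its floor or ceiling and keeps its mean, so the expected objective is unchanged. Every outcome of positive probability is therefore optimal, including $\lfloor K\rfloor$. $\square$

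For 100 units and 53 periods, LP replaces 5,300 binary variables by 53 continuous loads and 1,431 piecewise linear interval terms.

## 4. Formulations with Curvature Ratio Above Two

### 4.1. Partitioning Powers of One Number

When exactly one of two units runs in period $t$, their difference at time $T$ changes by $\pm bA^{T-t}$. Balancing the units is therefore a partition problem whose weights are distinct powers of one number. The usual reductions do not apply, because the weights cannot be chosen freely.

We reduce from two-coloring a 3-uniform hypergraph so that no edge is monochromatic, which is NP-complete (Lovász 1973).

**Lemma 3.** *Fix a rational $\zeta\in(0,1)$. Given a 3-uniform hypergraph with at least one edge, one can compute in polynomial time a set $S$ of polynomially bounded positive even integers and rationals $\beta>1$ and $\eta\in(0,\zeta]$ with the following properties. Let $F=S\cup(S-1)$.*

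*(a) $\beta^{\max S}\ge2$ and $(\beta-1)\sum_{s\in S}\beta^s\le\zeta$.*

*(b) If the hypergraph is two-colorable, then $|\sum_{s\in S}\sigma_s\beta^s|\le\eta$ for some $\sigma\in\{\pm1\}^S$.*

*(c) Otherwise, $|\sum_{t\in F}\varepsilon_t\beta^t|\ge4\eta$ for all $\varepsilon\in\{\pm1\}^F$.*

*Proof.* See Appendix A. $\square$

The idea is to take $\beta$ near a root of $z^M=h(z)$, where $h$ encodes the edges. This root has large algebraic degree, so numerical cancellation forces a polynomial identity, which describes a coloring.

### 4.2. Hardness of Dispatch

**Theorem 3.** *Fix a rational $\kappa>2$. With $A$ in the input, the dispatch problem is NP-hard for two identical units with equal initial temperatures, a constant disturbance, no comfort band, and $f_t(x)=q_t(x-x_{\rm ref})^2$ with time-varying $q_t\in[1,\kappa]$.*

*Proof.* See Appendix B. $\square$

Under a comfort band or an absolute deviation, nothing but the loads needs to vary with time.

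**Theorem 4.** *Fix rationals $W>b>0$. Consider two identical units whose input consists of $A$, a constant disturbance, a common initial temperature, and the loads or requirements.*

*(i) For a comfort band of width $W$, feasibility is NP-complete, both for prescribed loads and for DRCC requirements $k_t\ge r_t$.*

*(ii) For $f_t(x)=|x-x_{\rm ref}|$, the dispatch problem is NP-hard, either without a band or with any band containing $[x_{\rm ref},x_{\rm ref}+W]$.*

*Proof.* See Appendix C. $\square$

The condition $W>b$ is sharp. If $W<b$, at most one action keeps a unit inside the band in each period, so simulation decides feasibility. Theorem 4 covers the values $b=0.6767$, $x_{\rm ref}=23$, and band $[21.5,24.5]$ of Zhang and Dong (2021).

### 4.3. Hardness of the Deterministic and DRCC Formulations

**Corollary 1.** *With $A$ in the input and the discomfort of Theorem 3 or Theorem 4(ii), MP is NP-hard for two identical units under each load cost of Section 2.2, with either ambiguity set. Under the deterministic load cost, it is NP-hard for a single unit.*

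*Proof.* See Appendix D. $\square$

## 5. Conclusions

For identical ON/OFF units without a hard band, a curvature ratio of at most two makes myopic dispatch exactly optimal. Under Assumption 1 and convex load costs, it also makes the whole multi-period problem polynomial. Every larger bound on the ratio admits NP-hard instances with two units, as do the absolute deviation and comfort bands wider than one step.

The results are theoretical, and we report no computational study. The reductions use values of $A$ that are close to one and have many digits, so the complexity for a fixed $A$ remains open. Theorem 2 also leaves open the choice of loads for widely spread initial temperatures, and for fleets with adjustable Wasserstein risks. Theorem 1 still determines the dispatch in both cases.

## Appendix A. Proof of Lemma 3

*Construction.* Let the vertices be $1,\dots,n$ and the edges $e_1,\dots,e_m$. Put $p_i=4ni^2+2i$ and $p=p_n$. The differences $p_j-p_i$ with $i\ne j$ are distinct. Indeed, the residue modulo $4n$ determines $j-i$, and the difference then determines $j+i$. Define
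$$d=(2m+1)p,\qquad\Lambda=\lceil1/\zeta\rceil,\qquad M=d+8\Lambda d^3,\qquad h(z)=\sum_{c=1}^m\sum_{i\in e_c}z^{2cp-p_i},$$
$$S_0=\{2cp-p_i+p_j:\ c\le m,\ i\in e_c,\ j\le n\},\qquad S=S_0\cup\{M+p_j:\ j\le n\}.$$
All these exponents are even, $S_0\subset(0,d)$, and $|S|\le d$. Since $|p_j-p_i|<p$, different edges give disjoint parts of $S_0$. The exponent $2cp$ arises exactly from the three choices $j=i\in e_c$. Every other element of $S_0$ arises once.

The function $h(z)/z^M$ is strictly decreasing on $(0,\infty)$ and equals $3m$ at $z=1$. Hence $z^M=h(z)$ has a unique positive root $\rho$, and $\rho>1$. It is an algebraic integer. Every complex root satisfies $|z|^M\le h(|z|)$, and so has modulus at most $\rho$. From $3\le\rho^M\le d\rho^d$ and $d\le2^d$, we obtain
$$\rho^{8\Lambda d^2}\le2,\qquad \rho-1\le\frac1{8\Lambda d^2},\qquad 3\le\rho^{\max S}\le2d. \tag{5}$$

*The degree of $\rho$ exceeds $d$.* We follow Dobrowolski (1978). Suppose that $\rho$ has conjugates $\rho_1,\dots,\rho_\nu$ with $\nu\le d$. By Bertrand's postulate, there is a prime $\mathfrak p\in(4d,8d)$. The power sums $s_k=\sum_i\rho_i^k$ are integers. The multinomial theorem and Fermat's theorem give $s_{k\mathfrak p}\equiv s_k^{\mathfrak p}\equiv s_k\pmod{\mathfrak p}$.

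For $k\le\nu$, (5) shows that $|s_k|$ and $|s_{k\mathfrak p}|$ are at most $2d$. Hence $s_{k\mathfrak p}=s_k$. By Newton's identities, the multisets $\{\rho_i^{\mathfrak p}\}$ and $\{\rho_i\}$ coincide. This gives $\rho^{\mathfrak p}\le\rho$, a contradiction.

*Colorable case.* Let $\chi\in\{\pm1\}^n$ be a proper coloring and $G(z)=\sum_j\chi_jz^{p_j}$. The coefficient of $z^{2cp}$ in $hG$ is $\sum_{i\in e_c}\chi_i=\pm1$. Its coefficients at the other elements of $S_0$ are also $\pm1$, and the rest vanish. Thus
$$(z^M-h(z))G(z)=\sum_{s\in S}\sigma_sz^s$$
for some $\sigma\in\{\pm1\}^S$, and this polynomial vanishes at $\rho$.

*Noncolorable case.* For $\varepsilon\in\{\pm1\}^F$, write
$$E(z)=\sum_{t\in F}\varepsilon_tz^t=E_0(z)+z^MG(z),$$
where $\deg E_0<d$ and $\deg G=p$. Then $E(\rho)=\Psi(\rho)$, where $\Psi=E_0+hG$ has integer coefficients and degree less than $d$.

All exponents of $h$ are even, so the coefficient of $z^{2cp}$ in $\Psi$ is
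$$\varepsilon_{2cp}+\sum_{i\in e_c}\varepsilon_{M+p_i}.$$
Some edge is monochromatic under the coloring $i\mapsto\varepsilon_{M+p_i}$. For that edge the coefficient is $\pm1\pm3\ne0$. Hence $\Psi\ne0$, and the degree bound on $\rho$ gives $E(\rho)\ne0$.

The product of $E(\rho_i)$ over the at most $M$ conjugates is therefore a nonzero integer. Each factor has modulus at most $2|S|\rho^{\max S}\le4d^2$. Consequently, $|E(\rho)|\ge(4d^2)^{-M}$.

*Rational approximation.* Put $\eta=(4d^2)^{-M}/5$, which is at most $\zeta$. Any polynomial with coefficients in $\{0,\pm1\}$ supported on $F$ has derivative at most $2d\cdot2M\cdot2d=8d^2M$ in absolute value on $[1,\rho]$. Bisection finds, in polynomial time, a rational $\beta\in[1,\rho]$ with $\rho-\beta\le\eta/(8d^2M)$.

Replacing $\rho$ by $\beta$ changes each such polynomial by at most $\eta$. This proves (b) and (c). It also gives $\beta^{\max S}\ge3-\eta\ge2$, so $\beta>1$. Finally, (5) gives
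$$(\beta-1)\sum_{s\in S}\beta^s\le\frac{2d^2}{8\Lambda d^2}\le\zeta.\qquad\square$$

## Appendix B. Proof of Theorem 3

*Common construction.* This part is also used in Appendix C. An affine change of the temperature scale lets us take $b=1$ and $x_{\rm ref}=0$. Given $S,\beta,\eta$ from Lemma 3, set $A=1/\beta$ and $v_t=v=1/(1+A)$, and prescribe
$$k_t=\begin{cases}1,&t\in F,\\2,&t\notin F\text{ odd},\\0,&t\notin F\text{ even}.\end{cases}$$
A dispatch is determined by $\varepsilon_t=u_{t,2}-u_{t,1}$, which is $\pm1$ on $F$ and zero elsewhere.

Call $\{s-1,s\}$ a *block* for $s\in S$. Call $\varepsilon$ *paired* if $\varepsilon_s=\sigma_s=-\varepsilon_{s-1}$ in every block, for some $\sigma\in\{\pm1\}^S$. Put $E=\sum_{t\in F}\varepsilon_t\beta^t$. For paired $\varepsilon$,
$$E=(1-A)\sum_{s\in S}\sigma_s\beta^s. \tag{6}$$

*Weights.* Choose $\zeta$ so that $\kappa(1-\zeta)^2/2-(\kappa+1)\zeta\ge1$, which is possible because $\kappa>2$. Let $T=(1+\lceil\log_2(1/\zeta)\rceil)\max S$. Lemma 3(a) gives
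$$A^{T-\max S}\le\zeta,\qquad(1-A)|S|\le\zeta.$$
Put $\lambda=(1-A)A^{2T+1}/|S|^3$. Set $q_t=\kappa$ for $t\notin S-1$. Going backward in time, set
$$q_{s-1}=A(1-A)R_s-\lambda\beta^{2s-1}\qquad(s\in S).$$
These numbers have polynomial size, since $R_{s-1}=AR_s-\lambda\beta^{2s-1}$ and otherwise $R_t=\kappa+A^2R_{t+1}$.

Suppose that $q_t\in[1,\kappa]$ for $t\ge s$. Then
$$\frac{\kappa(1-\zeta)}{1-A^2}-\kappa|S|\ \le\ R_s\ \le\ \frac{\kappa}{1-A^2}.$$
Since $A/(1+A)\ge(1-\zeta)/2$ and $\lambda\beta^{2s-1}\le\zeta$, it follows that
$$\kappa\ \ge\ q_{s-1}\ \ge\ \kappa(1-\zeta)^2/2-(\kappa+1)\zeta\ \ge\ 1.$$
By induction, all weights lie in $[1,\kappa]$. Moreover,
$$\omega_{s-1}=-\lambda\beta^s\quad(s\in S),\qquad \omega_j\ge\frac{\kappa A^j}{1+A}>A^j\quad(j\notin S-1).$$

*Optimal dispatches are paired.* Take equal initial temperatures. The discomfort is a constant plus $J/2$, where $J=\sum_tq_tD_t^2$. Use (2) with $y=\varepsilon$ to write $J=J_+-J_-$, where $J_-$ collects the terms with $j\in S-1$. For every dispatch,
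$$0\le J_-\le\sum_{s\in S}\lambda\beta^s\,\beta^{s-1}(2|S|)^2\le4A(1-A).$$

Each sum $\varepsilon_i+\dots+\varepsilon_j$ has the parity of $|F\cap[i,j]|$. If $\varepsilon$ is paired and $j\notin S-1$, the sum is $0$ or $\pm1$. So all paired dispatches minimize every term of $J_+$ and share one value $J_+^\circ$.

An unpaired dispatch has sum $\pm2$ on some block. This adds $4a_{s-1}\omega_s>4A(1-A)$ to $J_+$. Thus $J>J_+^\circ$ for unpaired dispatches, whereas $J\le J_+^\circ$ for paired ones.

*Value of a paired dispatch.* For $s\in S$ and $i\le s-1$, the sum $\varepsilon_i+\dots+\varepsilon_{s-1}$ equals $\sigma_i-\sigma_s$ if $i\in S$, and $-\sigma_s$ otherwise. For $i\in S$, we have $a_i=(1-A)\beta^i$. Hence
$$J=\text{const}+2\lambda(1-A)\sum_{\substack{i,s\in S\\ i<s}}\sigma_i\sigma_s\beta^{i+s}=J_0+\lambda(1-A)\Big(\sum_{s\in S}\sigma_s\beta^s\Big)^2.$$
The constant $J_0$ can be computed from any one paired dispatch. By Lemma 3 and (6), $\min J\le J_0+\lambda(1-A)\eta^2$ if and only if the hypergraph is two-colorable. $\square$

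## Appendix C. Proof of Theorem 4

Rescale so that $b=1$ and $W>1$. Let $0$ be the lower end of the band in (i) and the set-point in (ii). Use the common construction with $\zeta\le W-1$ and $T=\max S+1$, which is odd. Put
$$Y=\frac12\sum_{s\in S}(\beta^s-\beta^{s-1}),\qquad y=Y+\frac\eta2\le\zeta,\qquad x_{0,1}=x_{0,2}=v+y.$$

Let $u^\circ$ run in exactly the odd periods. Started at $v$, it gives $x_t^\circ=0$ for odd $t$ and $x_t^\circ=v<1$ for even $t$. Every schedule satisfies
$$x_{t,\ell}=x_t^\circ+A^t\Big(y-\sum_{s\le t}\beta^s(u_{s,\ell}-u_s^\circ)\Big). \tag{7}$$
Under the prescribed loads, both units follow $u^\circ$ outside $F$. On $F$, $u_{t,1}=(1-\varepsilon_t)/2$ and $u_{t,2}=(1+\varepsilon_t)/2$. Therefore
$$x_{T,1}=\tfrac12A^T(\eta+E),\qquad x_{T,2}=\tfrac12A^T(\eta-E). \tag{8}$$

*Noncolorable case.* Here $|E|\ge4\eta$, so one final temperature is negative. The same holds for any schedule with loads at least $k_t$. Indeed, switching off its surplus units only raises temperatures and produces a dispatch of the prescribed loads.

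*Colorable case.* Take the paired dispatch given by Lemma 3(b). Then $|E|\le\eta$ by (6). In each block, a unit either follows $u^\circ$ or postpones its activation from $s-1$ to $s$.

Let $C_\ell(t)$ be the sum of $\beta^s-\beta^{s-1}$ over the postponements that unit $\ell$ has completed by time $t$. This sum is nondecreasing in $t$, and
$$0\le C_\ell(t)\le C_\ell(T)=Y\mp E/2\le y.$$
By (7), $x_{t,\ell}=x_t^\circ+A^t(y-C_\ell(t))$, except in the first period of a postponement. There $x_t^\circ=0$ and one must add $1$. Hence $0\le x_{t,\ell}\le1+y\le W$ throughout.

The band $[0,W]$ can thus be respected exactly when the hypergraph is two-colorable. This holds both for the prescribed loads and for the requirements $r_t=k_t$, which Remark 1 realizes. A schedule is a polynomially checkable certificate, so (i) follows.

For (ii), write $x^-=\max\{-x,0\}$. Then
$$\sum_{t,\ell}|x_{t,\ell}|=\sum_{t,\ell}x_{t,\ell}+2\sum_{t,\ell}x_{t,\ell}^-.$$
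The first sum on the right is a computable constant $\tau$, because it depends only on the loads. The colorable case has a dispatch of value $\tau$ inside $[0,W]$. In the noncolorable case, every dispatch has value greater than $\tau$. $\square$

## Appendix D. Proof of Corollary 1

*Two units.* Both reductions ask whether the loads $k$ admit discomfort at most some computable $\tau$. Take a positive $\Gamma>\tau$. Since discomfort is nonnegative, it suffices to arrange that
$$\psi_t(j)\ge\psi_t(k_t)+\Gamma\qquad\text{for all }j\ne k_t.$$
MP then has value at most $\tau+\sum_t\psi_t(k_t)$ exactly when the dispatch problem has value at most $\tau$.

For the deterministic cost, take $\xi_t=Pk_t$, $c_{\rm switch}=0$, and $c_{\rm PV}=\Gamma/P$. For the DRCC cost, take $r_t=k_t$ and $c_{\rm switch}=\Gamma$.

For the adjustable cost, use Remark 1 to obtain $\alpha_t(j)=1$ for $j<k_t$ and $\alpha_t(k_t)\le1/6$. Take $c_{\rm switch}=2\Gamma$ and $c_{\rm risk}=6\Gamma$. Then $\psi_t(k_t)\le2\Gamma k_t+\Gamma\le5\Gamma$. Smaller loads cost at least $6\Gamma$, and larger loads cost at least $2\Gamma(k_t+1)$.

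*One unit.* With $c_{\rm switch}=0$ and $\xi_t\in[0,P]$, the deterministic cost has $\psi_t(1)-\psi_t(0)=c_{\rm PV}(P-2\xi_t)$. For large $c_{\rm PV}$, this realizes any given prices. Sufficiently large prices, of polynomial bit size, force $u_t=k_t/2$ outside $F$. On $F$, write $u_t=(1-\varepsilon_t)/2$. The unit then follows the trajectory of unit 1 in Appendix B or C, and prices on $F$ can add any linear function of $\varepsilon$ to the objective.

In Appendix B, the unit's discomfort is a constant, plus a linear function of $\varepsilon$, plus $J/4$. Cancel the linear function and apply the same threshold for $J$.

In Appendix C, add the affine function $x_T-\sum_tx_t$. Up to a constant, the objective becomes
$$x_T+2\sum_tx_t^-\ \ge\ |x_T|.$$
By (8), its minimum is at most $A^T\eta$ in the colorable case and at least $\frac32A^T\eta$ otherwise. $\square$
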